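# On Necessary and Sufficient Gain Conditions for Stochastic Approximation of the Eigenvectors of the Expectation of a Random Matrix

Claude

*Autonomous unpublished manuscript*

The Oja–Karhunen algorithm is studied with an arbitrary positive deterministic gain sequence for each column. Three conditions on the gains are shown to be necessary and sufficient for almost sure convergence to the dominant eigenspaces, from almost every initial value, for all conditionally unbiased symmetric samples with a bounded conditional exponential moment and nonsingular updates. No eigenvalue gap, recurrence, or excitation by noise is assumed. For gains $k^{-p_j}$ the conditions read $0<p_j\le1$ and $p_j<2p_i$ for $i<j$. When the last inequality fails, the second column can converge to the eigenvector of the *smallest* eigenvalue, even for Gaussian data.

## 1. Introduction

Principal component analysis of a data stream leads to the following problem. A symmetric $n\times n$ matrix $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $c_1,\dots,c_n$, is observed only through unbiased samples $A_k$, typically of the form $u_ku_k^T$. Its first $s$ eigenvectors are to be estimated recursively. Oja and Karhunen [14] proposed the algorithm

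$$\tilde X_k=X_{k-1}+A_kX_{k-1}\Gamma_k,\tag{1}$$

$$X_k=\tilde X_kR_k^{-1}.\tag{2}$$

Here $X_k=(x_k^{(1)}\cdots x_k^{(s)})$, step (2) is Gram–Schmidt orthonormalization, and $\Gamma_k=\operatorname{diag}(\gamma_k^{(1)},\dots,\gamma_k^{(s)})$ has positive deterministic entries. We take $s<n$, since an $n$th column is fixed up to sign by the others. The eigenvalues are estimated by

$$\sigma_k^{(j)}=(1-\beta_k)\sigma_{k-1}^{(j)}+\beta_k\,x_{k-1}^{(j)T}A_kx_{k-1}^{(j)}.\tag{3}$$

Theorem 2 of [14] gives $x_k^{(j)}\to\pm c_j$ for bounded independent samples, simple positive dominant eigenvalues, and gains that are constant multiples of one square summable sequence with divergent sum. It also assumes that each column returns infinitely often to a compact part of the domain of attraction of its intended limit. This recurrence is verified there only for the first column, under a density assumption.

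Later work has treated the question of recurrence in two ways. Pemantle [15] and Brandière and Duflo [5] showed that sufficiently exciting noise drives a stochastic algorithm away from unstable equilibria. Brandière [4] extended this approach to a principal component algorithm with multiple eigenvalues.

The other way uses a gain common to all columns, so that the span of $X_k$ is the image of the span of $X_0$ under a product of random matrices. With a common gain, Monnez and Skiredj [13] proved almost sure convergence without independence, and Liu and Liu [12] determined the global behavior of the limiting differential equation. There is also a precise finite sample theory [1, 8, 9], to which [6, 16] are recent additions.

The product representation is lost when the gains differ. Separate gains are nevertheless natural, because the columns face different eigenvalue gaps. They have been studied for Sanger's rule [18] and used in an adaptive form of (1), (2) [7].

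In this paper we determine exactly which deterministic gain matrices may be used. The conditions are as follows, for $j=1,\dots,s$.

G1. $\sum_k\gamma_k^{(j)}=\infty$.

G2. $\sum_k\exp(-\varepsilon/\gamma_k^{(j)})<\infty$ *for every* $\varepsilon>0$.

G3. *For each $i<j$, the sum $\sum_{k\in J}(\gamma_k^{(i)})^2$ tends to zero as $\min J\to\infty$, uniformly over the integer intervals $J$ with $\sum_{k\in J}\gamma_k^{(j)}\le1$.*

Square summable gains satisfy G2 and G3, however they are related to each other. For a nonincreasing sequence, G2 is equivalent to $\gamma_k^{(j)}\log k\to0$. For $\gamma_k^{(j)}=\theta_jk^{-p_j}$, the three conditions become

$$0<p_j\le1,\qquad p_j<2p_i\quad(i<j).\tag{4}$$

Under assumptions A1 and A2 below on the samples, Theorem 2 shows that G1–G3 imply convergence of each $x_k^{(j)}$ to the eigenspace of $\lambda_j$, for almost every $X_0$ and every symmetric $A$. For independent samples with densities, this holds for every $X_0$ (Theorem 3). Theorem 5 shows that if any of G1–G3 fails, then convergence fails for some i.i.d. samples satisfying A1 and A2. Theorem 6 finds the limit of the second column for i.i.d. samples and simple $\lambda_1$ when G3 fails and $\gamma_k^{(2)}/(\gamma_k^{(1)})^2$ has a finite limit, the first gain satisfying G1 and G2 but not being square summable.

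Condition G2 is familiar as a sufficient condition in the differential equation method [2, 11]. To our knowledge, condition G3, the characterization, and the limit in Theorem 6 are new. Condition G3 does not arise for proportional gains, or in the usual theory of two time scales with square summable gains [3]. The results are asymptotic, and no rates are claimed.

Our method is to express column $j$ in a basis carried along with the orthogonal complement of the earlier columns. In that basis its recursion is linear up to normalization. The compression of $A$ has a negative semidefinite first order drift, so its movement is controlled by its trace, even when the earlier columns move much faster than column $j$.

Several ingredients are known. The transport of a basis along a family of projections is classical [10], and sums of Rayleigh quotients serve as Liapunov functions in [12]. Theorem 1 is a variant of the Poincaré–Perron theorem (see [17]). The change of variable in Section 6 follows the perturbed test function method [11].

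## 2. Convergence of a Single Vector

Let $\{A_k\}$ be adapted to a filtration $\{\mathcal F_k\}$, and write $E_k$ for expectation given $\mathcal F_k$. The assumptions on the samples are:

A1. *Each $A_k$ is symmetric, $E_{k-1}A_k=A$, and $E_{k-1}\exp(\tau\|A_k\|)\le K$ for some constants $\tau,K>0$.*

A2. *Almost surely, all the matrices $I+\gamma_k^{(j)}A_k$ are invertible.*

Assumption A1 covers bounded independent samples with mean $A$, and also $u_ku_k^T$ with i.i.d. Gaussian $u_k$. Assumption A2 holds if the samples are positive semidefinite or have densities.

Put $L_k=1+\|A_k\|$. Bounds on "bounded" sequences, and the constants denoted by $C$ or implied by $O(\cdot)$, are nonrandom. Given a positive sequence $\beta$, we call a quantity depending on an integer interval $J$ *$o(1)$ on $\beta$-windows* if, almost surely and for every $T$, it tends to zero as $\min J\to\infty$, uniformly over finite $J$ with $\sum_J\beta_k\le T$. When $\gamma_k^{(j)}\to0$, condition G3 says that $\sum_J(\gamma_k^{(i)})^2=o(1)$ on $\gamma^{(j)}$-windows.

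LEMMA 1. *Let* A1 *hold and let the positive sequence $\gamma$ satisfy* G2. *Then $\gamma_kL_k\to0$ almost surely, and the following hold on $\gamma^2$-windows for adapted scalars or matrices $\eta_k$.*

(a) *If $\|\eta_k\|\le b_kL_k$ with $b_k$ bounded and predictable, then for every $\varepsilon>0$*

$$\Big\|\sum_J\gamma_k(\eta_k-E_{k-1}\eta_k)\Big\|\le\varepsilon\sum_J\gamma_kb_k^2+o(1).\tag{5}$$

(b) *If $\|\eta_k\|\le CL_k^2$, then $\sum_J\gamma_k^2(\eta_k-E_{k-1}\eta_k)=o(1)$. In particular,*

$$\sum_J\gamma_k^2L_k^2\le C\sum_J\gamma_k^2+o(1).\tag{6}$$

*Proof.* The probabilities $P\{\gamma_kL_k>\varepsilon\}\le Ce^{-\tau\varepsilon/\gamma_k}$ are summable, which gives the first assertion. For the rest we may assume that $\gamma_k\le1$ and that $\eta_k$ is scalar.

Suppose that $\zeta_k$ is adapted and $E_{k-1}e^{t\zeta_k}\le1$ for a fixed $t>0$. We claim that $\sum_J\gamma_k\zeta_k\le o(1)$ on $\gamma^2$-windows.

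Let $Q$ be an interval, finite or not, with $\sum_Q\gamma_k^2\le2$, and let $g=\max_Q\gamma_k$. For $l\ge0$ the set

$$Q_l=\{k\in Q:\ 2^{-l-1}g<\gamma_k\le2^{-l}g\}$$

has at most $8\cdot4^lg^{-2}$ elements. Form the partial sums of $\gamma_k\zeta_k$ along $Q_l$, starting at any of its elements. By Jensen's inequality, the exponential of $t2^l/g$ times these sums is a supermartingale. The sums therefore ever exceed $\delta2^{-l/2}$ with probability at most $\exp(-t\delta2^{l/2}/g)$. Since $\sum_l2^{-l/2}<4$,

$$P\Big\{\sup_{J\subset Q}\sum_J\gamma_k\zeta_k>4\delta\Big\}\le\sum_{l\ge0}8\cdot4^lg^{-2}e^{-t\delta2^{l/2}/g}\le C_{t,\delta}\,e^{-t\delta/(2g)}.\tag{7}$$

If $\sum\gamma_k^2<\infty$, apply (7) to $Q=[q,\infty)$ and let $q\to\infty$. Otherwise cut the integers into consecutive blocks $Q$ with $1\le\sum_Q\gamma_k^2\le2$. By G2 the bounds (7) are summable over the blocks, and an interval with $\sum_J\gamma_k^2\le T$ meets at most $T+2$ blocks. The Borel–Cantelli lemma proves the claim.

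Now suppose that $E_{k-1}(\eta_k^2e^{t_0|\eta_k|})\le Cv_k$, with $v_k$ predictable and $t_0>0$. Since $e^x\le1+x+x^2e^{|x|}/2$, the claim applies to

$$\zeta_k=\pm(\eta_k-E_{k-1}\eta_k)-\varepsilon v_k,\qquad t=\min(t_0,\varepsilon/C).$$

In (a), assumption A1 allows $v_k=b_k^2$, and (5) follows.

For (b), use $\eta_k'=\gamma_k\eta_k1\{\gamma_kL_k\le1\}$. It is bounded by both $CL_k$ and $C\gamma_kL_k^2$, so we may take $v_k=\gamma_k^2$. Eventually $\eta_k'=\gamma_k\eta_k$, and the conditional means of these two variables differ by $O(\gamma_k^2)$. As $\sum_J\gamma_k^3=o(1)$, this proves (b). ∎

For the rest of this section let $\beta_k>0$, $\beta_k\to0$, and $\sum\beta_k=\infty$. Put $k_0=0$. For $r>k_m$ let $t_r=\sum_{k_m<k\le r}\beta_k$, up to the first $r$ with $t_r\ge1$, which we call $k_{m+1}$.

LEMMA 2. *Let $M_k$ and $G_k$ be adapted $d\times d$ matrices, with $G_k$ bounded. Suppose that on $\beta$-windows*

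$$\sum_J(G_k-G_{k-1})=o(1),\qquad\sum_J(M_k-I-\beta_kG_{k-1})V_k=o(1),\tag{8}$$

*the latter for each bounded predictable matrix sequence $V_k$. Then almost surely, uniformly for $k_m<r\le k_{m+1}$ as $m\to\infty$,*

$$M_r\cdots M_{k_m+1}=\exp(t_rG_{k_m})+o(1).\tag{9}$$

*Proof.* Let $\|G_k\|\le g$ and $R=e^{2g}+1$. Within each block, write $U_r$ for the product in (9), starting from $I$, and take $V_k=U_{k-1}1\{\|U_{k-1}\|\le R\}$. Up to and including the first $r$ with $\|U_r\|>R$, Eq. (8) gives

$$U_r=I+\sum_{k_m<k\le r}\beta_kG_{k_m}U_{k-1}+o(1).$$

The exponential satisfies the same relation, since $\beta_k\to0$. The discrete Gronwall inequality gives (9) for these $r$. For large $m$ this implies $\|U_r\|<R$, so the argument covers the whole block. ∎

THEOREM 1. *In Lemma* 2, *suppose also that $G_k$ is symmetric and that its ordered eigenvalues tend almost surely to $\nu_1\ge\dots\ge\nu_d$. Then the following hold outside a single null set.*

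(a) *If nonzero vectors satisfy $y_k=M_ky_{k-1}$ for all large $k$, then $(G_k-\nu I)y_k/\|y_k\|\to0$ for some $\nu\in\{\nu_1,\dots,\nu_d\}$.*

(b) *If $M_k$ is invertible for all $k>q$, then the starting vectors $y_q$ that lead to $\nu\ne\nu_1$ lie in a proper linear subspace.*

*Proof.* Put $z_m=y_{k_m}/\|y_{k_m}\|$. Choose a number strictly between two consecutive distinct limit eigenvalues, and let $\Pi_m$ be the spectral projection of $G_{k_m}$ above that number. For large $m$ it is a fixed continuous function of $G_{k_m}$, so $\Pi_{m+1}-\Pi_m\to0$. By (9), $\pi_m=\|\Pi_mz_m\|^2$ satisfies

$$\pi_{m+1}\ge f(\pi_m)-\varepsilon_m,\qquad f(\pi)=\frac{\rho\pi}{\rho\pi+1-\pi},$$

where $\rho>1$ and $\varepsilon_m\to0$ do not depend on the solution $y$.

Given $0<\delta<1/2$, let $2\eta>0$ be the minimum of $f(\pi)-\pi$ on $[\delta,1-\delta]$. Since $f$ is increasing, for all large $m$

$$\pi_m\ge\delta\quad\text{implies}\quad\pi_{m+1}\ge\min(\pi_m,1-\delta)+\eta.\tag{10}$$

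Hence $\pi_m$ tends to $0$ or to $1$. Applying this at every gap gives $(G_{k_m}-\nu I)z_m\to0$ for one limit eigenvalue $\nu$. If there is no gap, this is immediate. By (9),

$$y_r/\|y_{k_m}\|=e^{t_r\nu}z_m+o(1)$$

throughout the block, which proves (a).

The last relation also gives $m^{-1}\log\|y_{k_m}\|\to\nu$. Thus the vectors $y_q$ with $\nu<\nu_1$, together with zero, form a subspace. If there is no gap, this subspace is zero. Otherwise take the highest gap and a large $m$. By invertibility, some $y_q$ has $\pi_m=1$, and (10) shows that it leads to $\nu_1$. ∎

The choice $M_k=I+\gamma_k^{(1)}A_k$, $G_k=A$ settles the first column. We next bring the other columns into the same form.

## 3. Convergence of All the Columns

Call an $n\times s$ matrix with orthonormal columns a *frame*. "Almost every" refers to the rotation invariant probability on frames. Under it, each column is uniform on the unit sphere orthogonal to the preceding columns.

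If Gram–Schmidt meets a zero vector, we replace that vector by a unit vector orthogonal to the preceding columns and depending measurably on them. Under A1 and G2 this happens only finitely often, by Lemma 1.

Fix $j\le s+1$. Let $Y_k$ consist of the first $j-1$ columns of $X_k$, and put $P_k=I-Y_kY_k^T$. Let the columns of $Z_0$ be an orthonormal basis of the range of $P_0$, and define

$$Z_k=P_kZ_{k-1}(Z_{k-1}^TP_kZ_{k-1})^{-1/2}.$$

If the inverse does not exist, use an orthonormal basis of the range of $P_k$ that depends measurably on $P_k$. Put

$$B_k=Z_k^TAZ_k,\qquad M_k=Z_k^T(I+\gamma_k^{(j)}A_k)Z_{k-1},$$

the latter for $j\le s$. *These matrices do not depend on $x_0^{(j)}$ or on later columns.* Whenever the right side is nonzero,

$$Z_k^Tx_k^{(j)}\ \text{ is a positive multiple of }\ M_kZ_{k-1}^Tx_{k-1}^{(j)}.\tag{11}$$

For $i<j$ write

$$a_k^{(i)}=Z_{k-1}^TA_kx_{k-1}^{(i)},\qquad b_k^{(i)}=E_{k-1}a_k^{(i)},\qquad D_k=\sum_{i<j}\gamma_k^{(i)}\|b_k^{(i)}\|^2.$$

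Finally, let $h_k=\max_{i<j}\gamma_k^{(i)}$, with $h_k=0$ if $j=1$.

LEMMA 3. *For arbitrary gains,*

$$B_k-B_{k-1}=-\sum_{i<j}\gamma_k^{(i)}\big(a_k^{(i)}b_k^{(i)T}+b_k^{(i)}a_k^{(i)T}\big)+O(h_k^2L_k^2),\tag{12}$$

$$M_k=I+\gamma_k^{(j)}Z_{k-1}^TA_kZ_{k-1}+O\big((h_k+\gamma_k^{(j)})^2L_k^2\big).\tag{13}$$

*Proof.* Drop the index $k-1$, and write the first $j-1$ columns of $\tilde X_k$ as $\tilde Y=Y+W$. Then $W=O(h_kL_k)$. If $h_kL_k$ is below a small constant,

$$P_kZ=Z-\tilde Y(\tilde Y^T\tilde Y)^{-1}W^TZ=Z-YW^TZ+O(h_k^2L_k^2).$$

As $Z^TY=0$, we get $Z^TP_kZ=I+O(h_k^2L_k^2)$, and therefore

$$Z_k=Z-\sum_{i<j}\gamma_k^{(i)}x^{(i)}a_k^{(i)T}+O(h_k^2L_k^2).$$

Substitution gives (12) and (13). If $h_kL_k$ exceeds the constant, the error terms dominate all other terms and there is nothing to prove. ∎

The next lemma is the main step. It shows that $B_k$ is nearly constant on a window of column $j$, although the sums of the earlier gains over such windows may be unbounded.

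LEMMA 4. *Assume* A1. *For $i<j$, let $\gamma^{(i)}$ satisfy* G2, *and let $(A-\mu_iI)x_k^{(i)}\to0$ almost surely for some random $\mu_i$. Let $\gamma_k^{(j)}\to0$, and let* G3 *hold for $j$. Then, almost surely, $AZ_k-Z_kB_k\to0$, and the eigenvalues of $B_k$ tend to those of $A$ with $\mu_1,\dots,\mu_{j-1}$ removed. Moreover, on $\gamma^{(j)}$-windows,*

$$\sum_JD_k=o(1),\qquad\sum_J(B_k-B_{k-1})=o(1).\tag{14}$$

*Proof.* In the orthonormal basis $(Y_k\ Z_k)$, the matrix of $A$ differs by $o(1)$ from the block diagonal matrix with blocks $\operatorname{diag}(\mu_i)$ and $B_k$. This gives the first two assertions. In particular, $\operatorname{tr}B_k$ converges.

Sum (12) over a $\gamma^{(j)}$-window. By G3 and (6), the error terms contribute $o(1)$. Also by G3, Lemma 1(a) applies with each $\gamma^{(i)}$, $i<j$, and with a constant multiple of $\|b_k^{(i)}\|$ as $b_k$. Thus, for every $\varepsilon>0$,

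$$\Big\|\sum_J(B_k-B_{k-1})+2\sum_J\sum_{i<j}\gamma_k^{(i)}b_k^{(i)}b_k^{(i)T}\Big\|\le\varepsilon\sum_JD_k+o(1).\tag{15}$$

Taking traces gives $(2-n\varepsilon)\sum_JD_k\le o(1)$, which is the first part of (14). The double sum in (15) has norm at most $\sum_JD_k$, so the second part follows. ∎

LEMMA 5. *Assume* A2. *For almost every $X_0$, almost surely, $M_k$ is invertible for all $k$ and all $j\le s$.*

*Proof.* Fix a sample path satisfying A2. For a frame $X$, with $P$ the projection orthogonal to its first $j-1$ columns, put

$$F(X)=I+A_k\Big(\sum_{i<j}\gamma_k^{(i)}x^{(i)}x^{(i)T}+\gamma_k^{(j)}P\Big).$$

By A2, the polynomial $\det F(X)$ is nonzero when the columns of $X$ are eigenvectors of $A_k$. The frames form a connected analytic manifold, because $s<n$. Hence $\det F\ne0$ almost everywhere.

The matrix $F(X_{k-1})$ sends $x_{k-1}^{(i)}$ to $\tilde x_k^{(i)}$ for $i<j$, and $Z_{k-1}$ to $(I+\gamma_k^{(j)}A_k)Z_{k-1}$. If it is invertible, these images form a basis whose first $j-1$ vectors span the kernel of $Z_k^T$. Then $M_k$ is invertible.

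Thus, if $X_{k-1}$ has an absolutely continuous law, the matrices $M_k$ are invertible with probability one. By (11), given $Y_{k-1}$, the column $x_k^{(j)}$ then has a density on the unit sphere in the range of $P_k$. Induction on $j$ shows that $X_k$ is absolutely continuous. Induction on $k$ and Fubini's theorem complete the proof. ∎

THEOREM 2. *In algorithm* (1), (2), *assume* A1 *and* G1–G3.

(a) *For every $X_0$, almost surely there are eigenvalues $\mu_1,\dots,\mu_s$ of $A$ such that $(A-\mu_jI)x_k^{(j)}\to0$ for each $j$. If $\mu_j$ is simple, then $x_k^{(j)}$ converges to a unit eigenvector.*

(b) *If* A2 *also holds, then for almost every $X_0$, almost surely, $\mu_j=\lambda_j$ for $j=1,\dots,s$.*

*Proof.* We use induction on $j$ and apply Theorem 1 with $\beta=\gamma^{(j)}$ and $G_k=B_k$. Lemma 4 gives the convergence of the eigenvalues and the first part of (8). By (13),

$$M_k-I-\gamma_k^{(j)}B_{k-1}=\gamma_k^{(j)}Z_{k-1}^T(A_k-A)Z_{k-1}+O\big((h_k+\gamma_k^{(j)})^2L_k^2\big).$$

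Multiply by a bounded predictable $V_k$ and sum over a window. The first term gives $o(1)$ by Lemma 1(a), with $b_k$ constant and $\varepsilon$ arbitrary. The second gives $o(1)$ by (6) and G3. So (8) holds.

Theorem 1(a) and (11) give $(B_k-\mu_jI)Z_k^Tx_k^{(j)}\to0$. Since $AZ_k-Z_kB_k\to0$, it follows that $(A-\mu_jI)x_k^{(j)}\to0$. The increments of $X_k$ tend to zero, because $\|\Gamma_k\|L_k\to0$. If $\mu_j$ is simple, the column therefore settles at one of the two unit eigenvectors.

For (b), fix $Y_0$ such that almost surely $\mu_i=\lambda_i$ for $i<j$ and all $M_k$ are invertible. Almost every $Y_0$ qualifies, by induction and Lemma 5. The largest limit eigenvalue of $B_k$ is then $\lambda_j$. The null set in Theorem 1 does not depend on $x_0^{(j)}$. Outside it, the values of $x_0^{(j)}$ that give $\mu_j\ne\lambda_j$ lie in a proper subspace of the range of $P_0$. Fubini's theorem completes the induction. ∎

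*Remark.* If all gains are square summable, the exponential moment in A1 may be replaced by $E_{k-1}\|A_k\|^2\le K$. Indeed, it was used only in Lemma 1. In this case $\sum\gamma_k^2L_k^2<\infty$ almost surely, the series in (a) is a martingale bounded in $L^2$, and the series in (b) converges absolutely.

Two complements bear directly on the setting of [14]. Densities of samples are understood on the space of symmetric matrices.

THEOREM 3. *Assume* A1 *and* G1–G3.

(a) *Suppose that the $A_k$ are independent and have densities, or that $A_k=u_ku_k^T$ with independent $u_k$ having densities. Then Theorem* 2(b) *holds for every $X_0$.*

(b) *Suppose that the gains are square summable and that all ratios $\gamma_k^{(i)}/\gamma_k^{(j)}$ are bounded. Then $X_k$ converges almost surely, whatever the multiplicities of the eigenvalues.*

*Proof.* (a) Assumption A2 holds in both cases. It suffices to find a fixed time at which the frame has an absolutely continuous law, since Theorem 2(b) can then be applied to the remaining samples. Choose coordinates in which $X_0$ consists of the first $s$ columns of $I$.

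Suppose that $A_1$ has a density. Given its first $j-1$ columns, the first $j-1$ entries of $\tilde x_1^{(j)}$ are fixed and the others have a joint density. The upper left block of $\tilde X_1$ of order $j-1$ is almost surely invertible, so $P_1$ maps the range of $P_0$ bijectively onto its own range. Hence $x_1^{(j)}$ has a conditional density on its sphere, and $X_1$ is absolutely continuous.

In the rank one case, the eigenvalues of $X_{k-1}^T\tilde X_k$ are at least one. Thus $X_s$ is an analytic function of $(u_1,\dots,u_s)\in\mathbb R^{ns}$. At the point $u_l=x_0^{(l)}$, $l\le s$, the frame never moves. Let $\mathcal V_l$ be the orthogonal complement of the first $l$ columns. A tangent vector at $X_0$ is specified by the components of its $l$th column in $\mathcal V_l$, $l\le s$.

Varying $u_l$ in a direction $v\in\mathcal V_l$ leaves the earlier columns of $X_s$ fixed. It moves column $l$ with velocity

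$$\frac{\gamma_l^{(l)}}{1+\gamma_l^{(l)}}\prod_{l<k\le s}\big(I+\gamma_k^{(l)}u_ku_k^T\big)\,v,$$

which is an invertible function of $v$ on $\mathcal V_l$. The derivative on these directions is therefore block triangular and onto. By analyticity the derivative is onto almost everywhere, and $X_s$ is absolutely continuous.

(b) Put $\gamma_k=\gamma_k^{(1)}$ and $x_i=x_{k-1}^{(i)}$. Let $r_k^{(i)}$ be the component of $Ax_i$ orthogonal to $x_1,\dots,x_i$. Taking traces and expectations in (12), with $j=i+1$, shows that $\sum\gamma_k\|r_k^{(i)}\|^2<\infty$ almost surely. Since $x_j^TAx_j\to\mu_j$, for large $k$ we have

$$\|(A-\mu_jI)x_j\|^2\le4\|Ax_j-(x_j^TAx_j)x_j\|^2\le4\sum_{i\le j}\|r_k^{(i)}\|^2.$$

So $d_k=\max_j\|(A-\mu_jI)x_j\|$ satisfies $\sum\gamma_kd_k^2<\infty$.

The first order expansion of (1), (2), as in [14, Eq. (15)], is

$$x_k^{(j)}-x_j=\gamma_k^{(j)}\big(A_kx_j-(x_j^TA_kx_j)x_j\big)-\sum_{i<j}\big(\gamma_k^{(i)}+\gamma_k^{(j)}\big)(x_i^TA_kx_j)x_i+O(\gamma_k^2L_k^2).$$

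The martingale part and the errors have convergent sums. In the drift, $A$ may be replaced by $A-\mu_jI$. Let $\Pi$ be the projection on the eigenspace of $\mu_j$. The image of the drift under $\Pi$ is a combination, with coefficients $O(\gamma_k)$, of the vectors

$$\big(x_i^T(A-\mu_jI)x_j\big)\,\Pi x_i,\qquad i\le j.$$

If $\mu_i=\mu_j$, the scalar factor is $O(d_k^2)$. Otherwise both factors are $O(d_k)$. Hence $\Pi x_k^{(j)}$ converges, while $(I-\Pi)x_k^{(j)}\to0$. ∎

## 4. Convergence of the Eigenvalue Estimates

The gain in (3) need not be related to those in (1).

THEOREM 4. *Assume* A1 *and* G1–G3, *and let the positive sequence $\beta$ in* (3) *satisfy* G1 *and* G2. *Then $\sigma_k^{(j)}\to\mu_j$ almost surely, with $\mu_j$ as in Theorem* 2.

*Proof.* Put $\zeta_k=x_{k-1}^{(j)T}A_kx_{k-1}^{(j)}-\mu_j$. By Theorem 2(a) and Lemma 1(a), $\sum_J\beta_k\zeta_k=o(1)$ on $\beta$-windows. Solve (3) over a block $k_m<r\le k_{m+1}$. For large $m$ the weights $\prod_{k<l\le r}(1-\beta_l)$ lie in $[0,1]$ and are monotone in $k$. Summation by parts gives

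$$|\sigma_r^{(j)}-\mu_j|\le e^{-t_r}|\sigma_{k_m}^{(j)}-\mu_j|+o(1).$$

Taking $r=k_{m+1}$ proves convergence along the ends of the blocks. The same inequality then proves it for all $r$. ∎

## 5. Necessity of the Gain Conditions

In this section $A=\operatorname{diag}(n+1,n,\dots,2)$ and $A_k=A+\xi_kN$, with i.i.d. symmetric scalars $\xi_k$. For a given $j\le s$ we use the matrices

$$N_0=c_jc_{j+1}^T+c_{j+1}c_j^T,\qquad N_i=c_iv^T+vc_i^T\quad(1\le i<j),$$

where $v=c_j+c_{j+1}$. Their norms are at most $\sqrt2$, so $A_k$ is positive definite when $\xi_k=\pm1$.

For a frame $(Y\ x)$ near $(c_1\cdots c_j)$, let $P=I-YY^T$, and let $z(Y)$ be the unit eigenvector of $PAP$ near $c_{j+1}$. The function $\Phi=x^Tz(Y)$ is smooth and vanishes at $(c_1\cdots c_j)$. Write $\Phi_k$ for its value at time $k$.

LEMMA 6. *Let $\xi_k=\pm1$, and let the first $j$ gains tend to zero. On the event that $x_k^{(l)}\to c_l$ for all $l\le j$, we have for large $k$*

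$$\Phi_k-\Phi_{k-1}=\sum_{l<j}\gamma_k^{(l)}\phi_k(a_k^{(l)},b_k^{(l)})+\gamma_k^{(j)}\big(\xi_kc_{j+1}^TNc_j+o(1)\big)+O(h_k^2).\tag{16}$$

*Here the $\phi_k$ are bounded predictable bilinear forms with $|\phi_k(b,b)|\le(1+o(1))\|b\|^2$. If $N=N_i$ with $1\le i<j$, and $r=j-i$, then the last term of* (16) *may be replaced by $-(r+1)(\gamma_k^{(i)})^2+o(h_k^2)$, and*

$$\operatorname{tr}(B_k-B_{k-1})=-2\sum_{l<j}\gamma_k^{(l)}a_k^{(l)T}b_k^{(l)}+(2r+1)(\gamma_k^{(i)})^2+o(h_k^2).\tag{17}$$

*Proof.* Expand the increments of the smooth functions $\Phi$ and $\operatorname{tr}B=\operatorname{tr}PAP$ in powers of the gains. Lemma 3 identifies the linear terms.

At time $k-1$, put $y=Z^Tx^{(j)}$ and $\hat z=Z^Tz$, so that $\Phi=y^T\hat z$ and $B\hat z=\nu\hat z$. To first order, a change $\delta B$ changes $\hat z$ by $-(B-\nu I)^+\delta B\,\hat z$, where $+$ denotes the pseudoinverse. Thus (12) gives the first sum in (16), with

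$$\phi_k(a,b)=w^T(ab^T+ba^T)\hat z,\qquad w=(B-\nu I)^+y.$$

We set $\phi_k=0$ outside a small neighborhood of $(c_1\cdots c_j)$. Since $w\perp\hat z$, we have $|\phi_k(b,b)|\le\|w\|\,\|b\|^2$, and $\|w\|\to1/(\lambda_j-\lambda_{j+1})=1$.

By (13), the first order change of $y$ is $\gamma_k^{(j)}(I-yy^T)Z^TA_kZy$. This gives the second term of (16), which also absorbs the higher order terms containing $\gamma_k^{(j)}$.

The quadratic coefficients are continuous in the frame, so up to $o(1)$ they may be computed at $(c_1\cdots c_j)$. Take one step from this frame with $N=N_i$. Columns $i$ and $j$ of $\tilde X$ are proportional to $c_i+tv$ and $c_j+t'c_i$, where

$$t=\frac{\gamma^{(i)}\xi}{1+\gamma^{(i)}\lambda_i},\qquad t'=\frac{\gamma^{(j)}\xi}{1+\gamma^{(j)}\lambda_j}.$$

The other columns keep their directions. The Rayleigh quotient of column $i$ falls by $(2r+1)t^2/(1+2t^2)$, which proves (17).

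The new eigenvector $z=c_{j+1}+O(t)$ is orthogonal to $c_i+tv$. It satisfies $(A-\nu I)z=\omega(c_i+tv)$ for some $\omega$, with $\nu=\lambda_{j+1}+O(t)$. Orthogonality, and then coordinates $i$ and $j$ of this equation, give in turn

$$c_i^Tz=-t+O(t^2),\qquad\omega=-(r+1)t+O(t^2),\qquad c_j^Tz=-(r+1)t^2+O(t^3).$$

The new value of $\Phi$ is therefore $-(r+1)t^2-tt'$, up to terms of third order. The term $tt'$ is $o(\gamma^{(j)})$. ∎

THEOREM 5. *Let $s<n$, and suppose that one of* G1–G3 *fails. Then there are i.i.d. samples satisfying* A1 *and* A2, *whose mean has simple positive eigenvalues, such that for almost every $X_0$*

$$P\{(A-\lambda_lI)x_k^{(l)}\to0\text{ for all }l\le s\}=0.\tag{18}$$

*If* G2 *holds, or if every gain sequence is nonincreasing, the samples may be chosen positive definite and with at most two values.*

*Proof.* Let $j$ be the first index for which a condition fails, and put $\gamma_k=\gamma_k^{(j)}$. Theorem 2 applies to the first $j-1$ columns. Let $\mathcal E$ be the event in (18).

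*Case 1: G2 fails.* Take $N=N_0$ and $P\{|\xi_k|>t\}=e^{-t}$. Assumption A2 holds because $\det(I+\gamma A+\gamma\xi N)$ is a nonzero polynomial in $\xi$. By the second Borel–Cantelli lemma there is an $\varepsilon>0$ such that almost surely $\gamma_k|\xi_k|>\varepsilon(1+\gamma_k)$ infinitely often. On $\mathcal E$,

$$P_k\tilde x_k^{(j)}=\pm\big[(1+\gamma_k\lambda_j)c_j+\gamma_k\xi_kc_{j+1}\big]+o(1+\gamma_k+\gamma_k|\xi_k|).$$

Thus $c_{j+1}^Tx_k^{(j)}$ does not tend to zero, and $P(\mathcal E)=0$. If $\gamma_k$ does not tend to zero, the same argument works with $\xi_k=\pm1$.

In the remaining cases we assume $\gamma_k\to0$ and take $\xi_k=\pm1$. On $\mathcal E$ each of the first $j$ columns converges, since its increments tend to zero. The algorithm commutes with sign changes of the columns. In Cases 2 and 4 it is therefore enough to show, for every $X_0$, that the event of Lemma 6 is null.

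*Case 2: G3 fails.* By shortening the offending intervals and passing to a subsequence, we find $i<j$, $\delta>0$, and intervals $J_m$ with $\min J_m\to\infty$ such that

$$\sum_{J_m}\gamma_k\le1,\qquad\sum_{J_m}\sum_{l<j}(\gamma_k^{(l)})^2\le1,\qquad v_m:=\sum_{J_m}(\gamma_k^{(i)})^2\ge\delta.$$

Take $N=N_i$, so that $c_{j+1}^TNc_j=0$. Sum (17) and the refined form of (16) over $J_m$. On the event of Lemma 6, the left sides tend to zero. Lemma 1(a) bounds the martingale parts, and we obtain for every $\varepsilon>0$

$$(2-\varepsilon)\sum_{J_m}D_k\le(2r+1)v_m+o(1),\qquad(r+1)v_m\le(1+\varepsilon)\sum_{J_m}D_k+o(1).$$

Since $v_m\ge\delta$, these imply $2(r+1)\le2r+1$, a contradiction.

*Case 3: G3 holds and G1 fails.* Take $N=0$. The sums $\sum_J\gamma_k$ are now bounded over all intervals. By G3, $\sum h_k^2<\infty$, and by (14), $B_k$ converges to a matrix $B_\infty$. Its eigenvalues are simple, by Lemma 4.

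By (13), $\sum\|M_k-I\|<\infty$. By Lemma 5, for almost every $Y_0$ the product $M_k\cdots M_1$ therefore has an invertible limit $U$. The event $\mathcal E$ requires

$$UZ_0^Tx_0^{(j)}\in\ker(B_\infty-\lambda_jI).$$

This kernel has dimension at most one, in a space of dimension $n-j+1\ge2$. So almost every $x_0^{(j)}$ is excluded.

These cases prove everything except the assertion about nonincreasing gains, which needs one more.

*Case 4: G3 holds, G2 fails, and $\gamma_k$ decreases to zero.* Take $N=N_0$. On the event of Lemma 6, Eqs. (14), (16) and Lemma 1(a) give

$$\sum_J\gamma_k\xi_k=o(1)\quad\text{on }\gamma\text{-windows}.\tag{19}$$

As G2 fails, there is an $\varepsilon\in(0,1/2)$ with $\gamma_q\ge\varepsilon/\log q$ for infinitely many $q$. Put $\ell=\lceil\log q\rceil$. The probability that $(q/2,q]$ contains no run of $\ell$ plus signs is at most $\exp(-2^{-\ell}\lfloor q/(2\ell)\rfloor)$. This is summable, because $\log2<1$.

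By monotonicity, there are almost surely arbitrarily late runs of plus signs on which $\sum\gamma_k\ge\varepsilon$. They can be shortened so that this sum lies in $[\varepsilon,1]$, contradicting (19). ∎

## 6. The Limit of the Second Column When Its Gain Is Too Small

Let $s=2$ and $\lambda_1>\lambda_2$, and let the samples be i.i.d., with their natural filtration. With respect to $\mathbb R^n=\mathbb Rc_1\oplus c_1^\perp$, write

$$A_k=\begin{pmatrix}q_k&f_k^T\\f_k&H_k\end{pmatrix},\qquad H=EH_k,\qquad\Delta=\lambda_1I-H.$$

Then $Ef_k=0$ and $\Delta$ is positive definite. Let $\mathcal S$ be the inverse of the linear map $Q\mapsto\Delta Q+Q\Delta$, and put $S=\mathcal S(Ef_kf_k^T)$. For real $\kappa$, the matrix $\Delta(\kappa I+S)$ is similar to the symmetric matrix $\Delta^{1/2}(\kappa I+S)\Delta^{1/2}$.

THEOREM 6. *In this setting assume* A1 *and* A2. *Let $\alpha_k=\gamma_k^{(1)}$ satisfy* G2, *and suppose that*

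$$\sum\alpha_k^2=\infty,\qquad\gamma_k^{(2)}/\alpha_k^2\to\kappa\in[0,\infty).$$

*Then for almost every $X_0$, almost surely, $x_k^{(1)}\to\pm c_1$ and $x_k^{(2)}$ approaches the eigenspace of the smallest eigenvalue of $\Delta(\kappa I+S)$ in $c_1^\perp$.*

*Proof.* Theorem 2 applies to the first column. So for large $k$, $x_k^{(1)}$ is proportional to $(1,e_k)$ with $e_k\to0$. The formulas below are used when $\|e_{k-1}\|$ and $\alpha_kL_k$ are small. At the finitely many other times we set the transition matrix equal to $I$. In Lemma 1(a) we insert the predictable indicator that $e_{k-1}$ is defined and small.

With $e=e_{k-1}$, the increment $\delta=e_k-e$ equals $\alpha_kg_k+O(\alpha_k^2L_k^2)$, where

$$g_k=f_k+H_ke-(q_k+f_k^Te)e,\qquad E_{k-1}g_k=-\Delta e.$$

Thus $\|e_k\|^2-\|e\|^2=2\alpha_ke^Tg_k+O(\alpha_k^2L_k^2)$. Summing and using Lemma 1, we obtain on $\alpha^2$-windows

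$$\sum_J\alpha_k\|e_{k-1}\|^2\le C\sum_J\alpha_k^2+o(1).\tag{20}$$

The second column is proportional to $(-e_k^Tw_k,w_k)$, where the projection in (2) gives

$$w_k=\Big[I-\frac{(e+\delta)\delta^T}{1+\|e+\delta\|^2}+\kappa\alpha_k^2H_k+o(\alpha_k^2L_k)\Big]w_{k-1}.$$

The matrix in brackets does not depend on the second column. Put $W(e)=I+\mathcal S(ee^T)\Delta$ and

$$F(e,\delta)=W(e+\delta)\Big[I-\frac{(e+\delta)\delta^T}{1+\|e+\delta\|^2}\Big]W(e)^{-1}.$$

This function is smooth near the origin, and $F(e,0)=I$. Taylor's formula and the identity $\mathcal S(Q)\Delta-Q=-\Delta\mathcal S(Q)$ give

$$F(e,\delta)=I+\ell_e(\delta)-\Delta\mathcal S(\delta\delta^T)+O\big((\|e\|+\|\delta\|)\|\delta\|^2\big),$$

where $\ell_e$ is linear and

$$\ell_e(\delta)=\mathcal S(e\delta^T+\delta e^T)\Delta-e\delta^T+O(\|e\|^2\|\delta\|).$$

In particular $\|\ell_e\|=O(\|e\|)$. At $\delta=-\Delta e$ the two leading terms cancel, so $E_{k-1}\ell_e(g_k)=O(\|e\|^3)$.

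The vectors $W(e_k)w_k$ therefore have the transition matrices

$$I+\alpha_k\ell_e(g_k)+\alpha_k^2\big(\kappa H_k-\Delta\mathcal S(f_kf_k^T)\big)+o(\alpha_k^2L_k^2).\tag{21}$$

Multiply by a bounded predictable $V_k$ and sum over an $\alpha^2$-window. The second term of (21) contributes $o(1)$, by Lemma 1(a), Eq. (20), and $e_k\to0$. By Lemma 1(b), the third may be replaced by its mean $\alpha_k^2(\kappa H-\Delta S)$, and the fourth contributes $o(1)$.

Hence (8) holds for the recursion of $y_k=\Delta^{-1/2}W(e_k)w_k$, with $\beta_k=\alpha_k^2$ and the constant symmetric matrix

$$G=\kappa\lambda_1I-\Delta^{1/2}(\kappa I+S)\Delta^{1/2}.$$

By Lemma 5, at any sufficiently late time $y_k$ is, up to a scalar, an invertible linear function of $x_0^{(2)}$. Theorem 1 and Fubini's theorem show that $y_k/\|y_k\|$ approaches the dominant eigenspace of $G$ for almost every $X_0$. Since $W(e_k)\to I$, the theorem follows. ∎

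As an example, let $A_k=u_ku_k^T$ with i.i.d. centered Gaussian $u_k$, and suppose that $\lambda_1>\lambda_2>\lambda_n$. Then $Ef_kf_k^T=\lambda_1H$, so $\Delta S=\lambda_1H/2$ and

$$\Delta(\kappa I+S)=\kappa\lambda_1I+(\lambda_1/2-\kappa)H.$$

For $\kappa>\lambda_1/2$ the second column approaches the eigenspace of $\lambda_2$. Thus G3, which is necessary for the class of samples, need not be necessary for a particular distribution.

For $\kappa<\lambda_1/2$ the second column approaches the eigenspace of $\lambda_n$. This happens, for instance, with $\gamma_k^{(1)}=k^{-1/3}$ and $\gamma_k^{(2)}=1/k$. By (4), either of these sequences gives the correct limits when used for both columns, and so does the pair in the opposite order.
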